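# LoRA Training in the NTK Regime Finds the Maximum Nuclear-Norm Margin Without Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard landscape guarantee for low-rank adaptation (LoRA) needs the training loss to have a minimizer. For the cross-entropy loss without weight decay, this fails whenever the data are separable. We analyze this case in the neural tangent kernel (NTK) regime with $N$ examples and $K$ classes, showing: (i) if $r(r+3)/2>(K-1)N$, then for generic features and almost every initialization, a run of (stochastic) gradient descent that fits the data converges in direction to a global maximizer of the nuclear-norm margin over updates of all ranks; (ii) if all entries of the features are generic, gradient descent with a small step size does fit separable data; (iii) the rank threshold is exact; (iv) the limit generalizes well. The main tool is a saddle-avoidance theorem for trajectories that diverge to infinity, valid for all homogeneous polynomial models.

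## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a pre-trained weight matrix by learning an update $uv^\top$ whose factors have $r$ columns. Jang, Lee and Ryu (2024) explained why this non-convex problem can be solved in the NTK regime. Weight decay on the factors acts as a nuclear-norm penalty. After a small random quadratic regularizer is added, all second-order stationary points are global minimizers once $r(r+1)/2>KN$. Gradient descent avoids strict saddles, so its limit is optimal if it has one.

This argument leaves out classification without weight decay, the setting of one of their own experiments. On separable data the loss has no minimizer. Successful runs go to infinity, and every separating direction drives the loss to zero. What matters is which direction training selects.

The natural candidate is the direction of largest margin per unit nuclear norm. This is the classification form of the conjecture of Gunasekar et al. (2017) that factorized gradient descent minimizes the nuclear norm. The regression form is false (Razin and Cohen, 2020; Li et al., 2021). In classification, the general theory gives only a first-order stationary point of the margin, which can be far from optimal.

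**Contribution.** We prove the classification form for generic features and determine the rank it needs. If $r(r+3)/2>(K-1)N$, almost every run that fits the data converges in direction to the global optimum. This holds for arbitrary pre-trained logits, arbitrary minibatch orders, and all bounded non-summable step sizes. For fully generic features we prove that small-step gradient descent fits the data, so no assumption on the trajectory remains. At every smaller rank the conclusion can fail on an open set of problems. Finally, the limit satisfies a generalization bound that depends on the features only through their spectral norm.

### 1.1 Prior works

**Theory of LoRA.** Kim et al. (2025), Zhang et al. (2026) and Nguyen-Chi et al. (2026) study the landscape under curvature or bottleneck assumptions. Park (2026) treats the cross-entropy loss conditionally on a Polyak–Łojasiewicz inequality. Xu et al. (2026) study forgetting and merging through margins of regularized solutions. Our question concerns the direction chosen by unregularized training.

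**Implicit bias.** Gradient descent on a linear model maximizes the Euclidean margin (Soudry et al., 2018). For factorized and homogeneous models, limit directions are Karush–Kuhn–Tucker (KKT) points of the margin (Gunasekar et al., 2018; Lyu and Li, 2020; Ji and Telgarsky, 2020; Cai et al., 2025). These need not be even locally optimal (Vardi et al., 2022). Global optimality is known for special architectures or data (Ji and Telgarsky, 2019; Yun et al., 2021; Lyu et al., 2021). It is also known, under convergence assumptions, when the neurons cover all directions (Chizat and Bach, 2020; Ji and Telgarsky, 2020). We know of no such result for a low-rank factorization with general features. Our Lemma 4.5 adapts the smoothed margin of Lyu and Li and the o-minimal approach of Ji and Telgarsky.

**Saddle avoidance.** The theorems of Lee et al. (2016) and Panageas and Piliouras (2017) concern finite critical points. Our saddles lie at infinity and belong to a non-smooth function. They resemble the active strict saddles of Davis and Drusvyatskiy (2022). We treat them with the classical method of invariant cones.

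**Matrix factorization.** Boumal et al. (2016) and Cifuentes (2021) show that low-rank factorizations of generic semidefinite programs are benign. Waldspurger and Waters (2020) obtained the count $r(r+3)/2$ for generic costs. Our cost is fixed by the algorithm, so we prove the version we need in Lemma 3.3. Non-generic counterexamples appear in Bhojanapalli et al. (2018) and O'Carroll et al. (2022).

### 1.2 Organization

Section 2 sets up the problem. Section 3 shows that second-order KKT points are globally optimal, and Section 4 shows that training finds one. Section 5 proves that the threshold is exact, and Section 6 treats generalization. The appendices contain the remaining proofs.

## 2 Problem setting and preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. Positive constants $c,C$ depend on the model and data and may change between lines.

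**NTK regime and LoRA.** We adapt $T$ matrices of sizes $m_l\times n_l$, with $m=\sum m_l$ and $n=\sum n_l$. An update is a block-diagonal matrix $\delta\in\mathbb R^{m\times n}$. Following Jang et al. (2024), we take the logits to be
$$f_0^{(j)}(X)+\langle \mathbf G^{(j)}(X),\delta\rangle,\qquad j=1,\dots,K,$$
where $\mathbf G^{(j)}$ is the block-diagonal gradient at the pre-trained weights. LoRA uses
$$\delta(Q)=\operatorname{diag}\big(u^{(l)}v^{(l)\top}\big)_{l=1}^T,\qquad Q=\begin{bmatrix}u\\ v\end{bmatrix}\in\mathbb R^{(m+n)\times r},$$
where $u$ and $v$ stack the factors of all layers.

**Loss and margin.** Let $a=(i,j)$ range over the $M=(K-1)N$ pairs with $j\ne Y_i$. Define the *features* and *offsets*
$$G_a=\mathbf G^{(Y_i)}(X_i)-\mathbf G^{(j)}(X_i),\qquad b_a=f_0^{(Y_i)}(X_i)-f_0^{(j)}(X_i).$$
The cross-entropy loss is $L(Q)=\ell(z(Q))$, where
$$\ell=\sum_{i=1}^N\ell_i,\qquad \ell_i(z)=\log\Big(1+\sum_{j\ne Y_i}e^{-b_{ij}-z_{ij}}\Big),$$
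$$z_a(Q)=\langle G_a,\delta(Q)\rangle=\tfrac12\langle Q,A_aQ\rangle,\qquad A_a=\begin{bmatrix}0&G_a\\ G_a^\top&0\end{bmatrix}.$$
The nuclear-norm margin and its maximum over updates of all ranks are
$$\operatorname{mar}(\delta)=\frac{\min_a\langle G_a,\delta\rangle}{\|\delta\|_*},\qquad \gamma^\star=\max_{\delta\ne0}\operatorname{mar}(\delta).$$
The features are *separable* if $\gamma^\star>0$.

**Homogeneous models and KKT points.** More generally, a *homogeneous model* consists of homogeneous polynomials $z_1,\dots,z_M$ of degree $k\ge2$ in a parameter $\theta$, with loss $L=\ell\circ z$. LoRA is the case $\theta=Q$, $k=2$. Let $J$ be the Jacobian of $z$ and $J_I$ its rows in $I$. For a unit vector $x$, put $\gamma(x)=\min_a z_a(x)$. The *active set* $I$ consists of the indices attaining this minimum.

We call $x$ a *KKT point* if $\gamma(x)>0$ and some probability vector $p$ supported on $I$ satisfies
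$$J(x)^\top p=k\gamma(x)\,x.$$
It is *regular* if $J_I(x)$ has full row rank and $p_a>0$ for all $a\in I$. The multiplier $p$ is then unique. A regular KKT point is *second-order* if
$$\langle E,\nabla^2(p\cdot z)(x)E\rangle\le k\gamma(x)|E|^2\qquad\text{for all }E\in\ker J_I(x).$$
Otherwise it is a *strict saddle*.

**Training.** A *schedule* gives, for each epoch $t$, an ordered partition of the examples into minibatches and a step size $\eta_t\in(0,\eta]$, with $\sum_t\eta_t=\infty$. The bound $\eta$ is arbitrary. For each minibatch $B$ in turn, we update
$$\theta\leftarrow\theta-\eta_t\nabla L_B(\theta),\qquad L_B=\sum_{i\in B}\ell_i\circ z.$$
We write $\theta_t$ for the iterate at the start of epoch $t$. The schedule does not depend on $\theta_0$. This covers full-batch gradient descent and, by conditioning on the shuffles, SGD with random reshuffling.

A run *fits the data* if at some epoch
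$$L(\theta_t)\big(1+\eta|\theta_t|^{4k}\big)\le c_0,\tag{1}$$
where $c_0>0$ is the constant of Lemma 4.5, which depends only on $z$ and $b$. This is a discrete-time form of the small-loss hypothesis of Lyu and Li (2020). Every run that diverges with a positive limiting margin satisfies it.

**Generic features.** Our results hold for Lebesgue-almost every $(G_1,\dots,G_M)\in\mathcal G^M$, where $\mathcal G$ is a linear space of block-diagonal matrices. Two choices are of interest.

- $\mathcal G$ is the space of all block-diagonal matrices.
- $\mathcal G$ is the span of the features of any given network and dataset.

In the second case, it suffices to replace the vector $z$ in the loss by $(I+\Xi)z$, where $\Xi$ is an arbitrarily small random $M\times M$ matrix with a density. Indeed, the new features are a surjective affine image of $\Xi$ in $\mathcal G^M$. This perturbation leaves the network unchanged and adds no regularizer.

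**Tools from tame geometry.** We use two standard facts.

(T1) If the projection of a semialgebraic set has dimension $e$, it contains an $e$-dimensional $C^2$ manifold over which the projection has a $C^2$ section. A semialgebraic set is null exactly when its dimension is less than that of the ambient space (van den Dries, 1998).

(T2) Let $f>0$ be a $C^1$ function on a bounded open set, definable in the real exponential field. There are $\nu>0$ and a continuous, concave, increasing $\varphi$ on $[0,\nu)$, of class $C^1$ on $(0,\nu)$, such that $\varphi(0)=0$ and $\varphi'(f)|\nabla f|\ge1$ wherever $f<\nu$ (Kurdyka, 1998; Wilkie, 1996).

## 3 Second-order KKT points have maximum margin

In this section, we show that a suboptimal KKT point is generically a strict saddle unless it has many active margins.

**Theorem 3.1.** *For every $\mathcal G$ and almost every choice of features in $\mathcal G$, all KKT points of LoRA are regular. Moreover, every second-order KKT point $Q$ with $|I|<r(r+3)/2$ satisfies $\operatorname{mar}(\delta(Q))=\gamma^\star$.*

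We use the following consequence of Fubini's theorem, which we call *rescaling*. Suppose that for every $z$, a semialgebraic property holds for $(c_1z_1,\dots,c_Mz_M)$ for almost every $c\in(0,\infty)^M$. Then it holds for almost every $z$.

**Lemma 3.2.** *Let $\mathcal F$ be a linear space of homogeneous polynomials of degree $k$. For almost every $z\in\mathcal F^M$, all KKT points are regular.*

*Proof.* Scale a KKT point to a vector $\theta$ whose active margins equal $1$. For the model $(c_az_a)_a$, this means $z_I(\theta)=(1/c_a)_{a\in I}$. By Sard's theorem, this is a regular value of $z_I$ for all $I$ and almost every $c$. Rescaling gives the rank condition.

For positivity of the multipliers, choose a basis $q=(q_1,\dots,q_e)$ of $\mathcal F$ and write $z_a=g_a\cdot q$. Let
$$\mathcal C=\{(q(\theta),s):\ \theta=\nabla(s\cdot q)(\theta)\}\subset\mathbb R^e\times\mathbb R^e.$$
On a manifold of points $(y,s)\in\mathcal C$ given by (T1), we have $s\cdot dy=d(|\theta|^2/2)$. The symplectic form $\sum_j ds_j\wedge dy_j$ therefore vanishes on it, so $\dim\mathcal C\le e$. (Drusvyatskiy et al., 2016, use a similar bound on subdifferential graphs.)

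Suppose the multiplier has support $I_0\subsetneq I$. Then there are $(y,s)\in\mathcal C$ with $y\ne0$ and numbers $w_a>0$ such that
$$s=\sum_{a\in I_0}w_ag_a,\qquad g_a\cdot y=1\quad(a\in I).$$
We count parameters, fixing $a_0\in I_0$. The pair $(y,s)$ has at most $e$. The vector $w$ has $|I_0|-1$, since $\sum w_a=s\cdot y$. The vectors $g_a$ with $a\ne a_0$ have $e(M-1)-(|I|-1)$, and $g_{a_0}$ is then determined. The total is at most $eM-|I|+|I_0|<eM$. ∎

**Lemma 3.3.** *Let $A_1,\dots,A_s$ be symmetric, with $s<r(r+3)/2$. Put $z_a(Q)=\frac12\langle Q,A_aQ\rangle$ and $A(w)=\sum_a w_aA_a$. For almost every $y\in\mathbb R^s$ the following holds. If $z(Q)=y$ and $\Lambda=I-A(w)$ satisfies*
$$\Lambda Q=0,\qquad \langle E,\Lambda E\rangle\ge0\ \text{ for all }E\in\ker J(Q),$$
*then $\Lambda\succeq0$.*

*Proof.* Otherwise (T1) gives a $C^2$ family of counterexamples $(Q(y),w(y))$ on an open set. Fix $y$ there and define $\mathcal B:\mathbb R^s\to\mathbb S^r$ by $\mathcal B(w')=Q^\top A(w')Q$, where $\mathbb S^r$ denotes the symmetric $r\times r$ matrices. Differentiating $z(Q)=y$ once and $\Lambda Q=0$ twice along a line gives
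$$J\dot Q=\dot y,\qquad \Lambda\dot Q=J^\top\dot w,\qquad \mathcal B(\dot w)=0,\qquad \dot Q^\top\Lambda\dot Q=-\tfrac12\mathcal B(\ddot w).\tag{2}$$
By the first two identities, the space $\mathcal T$ of derivatives $\dot Q$ is a complement of $\ker J$, and the two spaces are orthogonal for the form $\langle\cdot,\Lambda\,\cdot\rangle$. Hence projecting onto $\mathcal T$ along $\ker J$ cannot increase this form.

Let $\mathcal N\neq\{0\}$ be the space of matrices whose columns lie in the negative spectral subspace of $\Lambda$. Its image $\mathcal T_-\subset\mathcal T$ has the same dimension, and the form is negative definite on $\mathcal T_-$. The orthogonal projection $\mathcal T_-\to\mathcal N$ is thus injective, and so bijective.

Choose an eigenvector $x$ of $\Lambda$ with $x^\top\Lambda x=-1$. For $\xi\in\mathbb R^r$, let $\dot Q_\xi\in\mathcal T_-$ project to $x\xi^\top$. For $\xi\ne0$,
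$$\dot Q_\xi^\top\Lambda\dot Q_\xi=C_\xi-\xi\xi^\top,\qquad C_\xi\succeq0,\qquad \operatorname{tr}C_\xi<|\xi|^2.$$

Suppose a nonzero $H\in\mathbb S^r$ is orthogonal to the range of $\mathcal B$. Take a unit $\xi$ with $|\xi^\top H\xi|=\|H\|$. The last identity in (2) gives $\|H\|=|\langle H,C_\xi\rangle|<\|H\|$, which is impossible. So $\mathcal B$ is onto.

The corresponding linear map $\xi\mapsto\dot w_\xi$ is injective, because $J^\top\dot w_\xi=\Lambda\dot Q_\xi\ne0$ for $\xi\neq0$. Its image lies in $\ker\mathcal B$. Therefore $s\ge r(r+1)/2+r$, a contradiction. ∎

*Proof of Theorem 3.1.* Regularity is Lemma 3.2. Apply Lemma 3.3 to each $I$ with $|I|<r(r+3)/2$, taking $y=(1/c_a)_{a\in I}$, and use rescaling. For almost all features, every second-order KKT point with such an active set then satisfies $A(p)\preceq2\gamma(Q)I$. Equivalently, $\|\sum_ap_aG_a\|\le2\gamma(Q)$. For every update $\delta$,
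$$\min_a\langle G_a,\delta\rangle\le\Big\langle\sum_ap_aG_a,\delta\Big\rangle\le2\gamma(Q)\|\delta\|_*,$$
so $\gamma^\star\le2\gamma(Q)$. Since $\|\delta(Q)\|_*\le|Q|^2/2=1/2$, we also have $\operatorname{mar}(\delta(Q))\ge2\gamma(Q)$. ∎

## 4 SGD and LoRA find the maximum-margin solution

In this section, we prove the main result. Write $\delta_t=\delta(Q_t)$.

**Theorem 4.1.** *Let $r(r+3)/2>(K-1)N$. For every $\mathcal G$ and almost every choice of features in $\mathcal G$, the following holds for all offsets and every schedule. For almost every $Q_0$, if the run fits the data, then $L(Q_t)\to0$ and*
$$\frac{\delta_t}{\|\delta_t\|_*}\to\bar\delta,\qquad \operatorname{mar}(\bar\delta)=\gamma^\star.$$

When all entries of the features are generic, the hypothesis on the run can be removed.

**Theorem 4.2.** *Let $r(r+3)/2>(K-1)N$, and let $\mathcal G$ be the space of all block-diagonal matrices. For almost every separable choice of features, all offsets and every $R_0>0$, there is $\eta_0>0$ with the following property. For each constant step size $\eta\le\eta_0$ and almost every $Q_0$ with $|Q_0|\le R_0$, full-batch gradient descent fits the data and satisfies the conclusion of Theorem 4.1.*

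Almost all features are separable when $M\le\sum_l m_ln_l$, since they are linearly independent. Both theorems apply to any initialization with a density, such as a Gaussian $v_0$ together with a Gaussian $u_0$ of arbitrarily small variance. They do not cover $u_0=0$ exactly. The theorem of Lee et al. (2016) has the same restriction.

Theorem 4.2 is proved in Appendix B. Theorem 4.1 rests on the next result, which needs no genericity.

**Theorem 4.3.** *Fix a homogeneous model, offsets and a schedule. The initializations whose runs fit the data and converge in direction to a regular strict saddle form a null set.*

### 4.1 Proofs

For $\theta\ne0$, write
$$\rho=|\theta|,\quad x=\frac\theta\rho,\quad \omega_a=e^{-b_a-z_a(\theta)},\quad p=\frac{\omega}{\sum_a\omega_a},\quad w=-\nabla\ell(z(\theta)),\quad h=\eta_tL\rho^{k-2}.$$
A superscript $+$ denotes the value one epoch later. The next two lemmas are proved in Appendix A.

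**Lemma 4.4.** *Where $L\le1$, we have $|\log L+\min_az_a|\le C$, and both $\omega_a$ and $w_a$ equal $Lp_a(1+O(L))$. Where $\ell\le1$, we have $\nabla^2\ell=\operatorname{diag}(\omega)+O(\ell^2)$. For $\rho\ge1$, we have $|\nabla\log L|\le C\rho^{k-1}$. If also $h\rho^k\le c$, then*
$$\theta^+=\theta+\eta_tJ(\theta)^\top w+\mathcal E_t(\theta),\qquad |\mathcal E_t|\le Ch^2\rho^{k+1},\qquad \|D\mathcal E_t\|\le Ch^2\rho^{2k}.$$

**Lemma 4.5.** *There is $c_0>0$, depending only on $z$ and $b$, such that (1) implies $\rho_t\to\infty$, $L(\theta_t)\to0$ and $x_t\to\bar x$, where $\bar x$ is a KKT point. If $\bar x$ is regular, then $p_t$ converges to its multiplier.*

The key step compares two runs near a saddle. Their difference contracts very quickly in the directions that change the active margins. In one of the remaining directions it grows faster than the runs themselves, so they cannot both stay near the saddle.

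**Lemma 4.6.** *Let $\bar x$ be a regular strict saddle with multiplier $\bar p$, and let*
$$\mathcal R_\epsilon=\{\theta:\ \rho\ge1/\epsilon,\ |x-\bar x|\le\epsilon,\ |p-\bar p|\le\epsilon\}.$$
*For small $\epsilon>0$ and every $t_0$, the set $\Omega$ of points whose runs, started at epoch $t_0$, stay in $\mathcal R_\epsilon$ forever is null.*

*Proof.* Let $\gamma=\gamma(\bar x)$, $\bar J=J(\bar x)$ and $S=\nabla^2(\bar p\cdot z)(\bar x)$. Let $\bar P$ be the orthogonal projection onto $\ker\bar J_I$. The KKT equation gives $\bar P\bar x=0$.

The top eigenvalue $\mu$ of $\bar PS\bar P$ exceeds $k\gamma$. Let $\Pi$ project onto its eigenspace, and choose $\mu'\in(k\gamma,\mu)$ above all other eigenvalues.

Constants may now depend on $\bar x$ and $\eta$. The symbol $o(1)$ denotes a quantity that tends to zero with $\epsilon$, uniformly in the epoch and the points considered. On $\mathcal R_\epsilon$, Lemma 4.4 gives
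$$L\le e^{-\gamma\rho^k/2},\qquad \theta^+=\theta+h\rho\,\big(k\gamma\bar x+o(1)\big).\tag{3}$$
Along a run in $\mathcal R_\epsilon$ we have $\sum h=\infty$. Otherwise $\rho$ would be bounded by (3), and then $h$ would be at least a constant multiple of $\eta_t$.

*Step 1: the difference of two runs.* Let $\theta,\theta'\in\mathcal R_\epsilon$, and suppose $E=\theta'-\theta$ satisfies $|E|\le\sqrt\epsilon\rho$. Primes denote values at $\theta'$. Set
$$\bar h=\tfrac12\eta_t(L+L')\rho^{k-2},\qquad \tilde J=\int_0^1J(\theta+sE)\,ds=\rho^{k-1}(\bar J+o(1)).$$
Then $z'-z=\tilde JE$, which has norm at most $C\sqrt\epsilon\rho^k$. We use the identity
$$J'^\top w'-J^\top w=(J'-\tilde J)^\top w'+(\tilde J-J)^\top w+\tilde J^\top(w'-w).$$
The first term on the right is
$$\int_0^1s\,\nabla^2(w'\cdot z)(\theta+sE)E\,ds=\tfrac12L'\rho^{k-2}(S+o(1))E.$$
The second is $\frac12L\rho^{k-2}(S+o(1))E$ in the same way.

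For the third, integrate $\nabla^2\ell$ along the segment from $z$ to $z'$. By convexity, $\ell\le\max(L,L')$ there. This gives
$$w'-w=-\Big(\operatorname{diag}(d)+O\big((L+L')^2\big)\Big)\tilde JE,\qquad d_a=\int_0^1\omega_a^{1-s}(\omega_a')^{s}\,ds.$$
For $a\notin I$, we have $d_a\le(L+L')e^{-c\rho^k}$. For $a\in I$, positivity of $\bar p_a$ gives
$$C(L+L')\ge d_a\ge\frac{\max(\omega_a,\omega_a')}{1+|z_a'-z_a|}\ge\frac{c(L+L')}{\sqrt\epsilon\rho^k}.$$

On the segment from $\theta$ to $\theta'$, the loss is at most $Le^{C\sqrt\epsilon\rho^k}$. By (3) and Lemma 4.4, it follows that $|\mathcal E_t(\theta')-\mathcal E_t(\theta)|=o(1)\bar h|E|$. The inactive indices and the $O((L+L')^2)$ term contribute at most $C\bar h\rho^ke^{-c\rho^k}|E|$. Altogether,
$$E^+=(I-H+\bar hS)E+o(1)\bar h|E|,\qquad H=\eta_t\tilde J_I^\top\operatorname{diag}(d_I)\tilde J_I.\tag{4}$$
The matrix $H$ is positive semidefinite with kernel $\ker\tilde J_I$. Since $\bar J_I$ has full row rank, the nonzero eigenvalues of $H$ lie between $c\bar h/\sqrt\epsilon$ and $C\bar h\rho^k\le1$.

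*Step 2: the kernel moves slowly.* Let $P=P(\theta,\theta')$ be the orthogonal projection onto $\ker\tilde J_I$. This function is smooth near $(\bar x,\bar x)$ and is unchanged when both arguments are scaled by the same factor.

By homogeneity, $P(\alpha\bar x,\alpha'\bar x)=\bar P$ for all $\alpha,\alpha'>0$. Its derivative at $(\bar x,\bar x)$ therefore vanishes in the directions $(\bar x,0)$ and $(0,\bar x)$. Since $h+h'=(2+o(1))\bar h$, equation (3) gives
$$P=\bar P+o(1),\qquad \|P^+-P\|=o(1)\bar h.\tag{5}$$

*Step 3: an invariant cone.* Define
$$\alpha_1=|\Pi PE|,\qquad \alpha_2=|(I-\Pi)PE|,\qquad \alpha_3=|(I-P)E|.$$
Using $PH=HP=0$, equations (4) and (5) yield
$$\begin{aligned}
\alpha_1^+&\ge(1+\mu\bar h)\alpha_1-\bar h\big(C\alpha_3+o(1)|E|\big),\\
\alpha_2^+&\le(1+\mu'\bar h)\alpha_2+\bar h\big(C\alpha_3+o(1)|E|\big),\\
\alpha_3^+&\le(1-c\bar h/\sqrt\epsilon)\alpha_3+C\bar h|E|.
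\end{aligned}$$
Consider the cone condition
$$\alpha_2\le\alpha_1,\qquad \alpha_3\le\epsilon^{1/4}\alpha_1.\tag{6}$$
Under (6), we have $|E|\le3\alpha_1$. For small $\epsilon$, therefore,
$$\alpha_1^+\ge\big(1+(\mu-o(1))\bar h\big)\alpha_1,\qquad \alpha_2^+\le\big(1+(\mu'+o(1))\bar h\big)\alpha_1,\qquad \alpha_3^+\le\epsilon^{1/4}\alpha_1.$$
So (6) holds again at the next epoch.

Now suppose that distinct $\theta,\theta'\in\Omega$ satisfy (6) and $|E|\le\sqrt\epsilon\rho$. At the next epoch, $\bar P\bar x=0$ gives
$$|E^+|\le3|P^+E^+|\le3\epsilon(\rho^++\rho'^+)+o(1)|E^+|.$$
Hence $|E^+|\le\sqrt\epsilon\rho^+$, and both conditions hold forever.

By (3), each epoch multiplies $\sqrt{\rho\rho'}$ by $1+(k\gamma+o(1))\bar h$. Since $\mu>k\gamma$ and $\sum\bar h=\infty$, we get $\alpha_1/\sqrt{\rho\rho'}\to\infty$. This contradicts $|E|\le\sqrt\epsilon\rho$, so no such pair exists.

*Step 4: measure zero.* Fix $\theta\in\Omega$ and a unit vector $\xi$ in the range of $\Pi$. The vector $P(\theta,\theta)\xi$ satisfies (6) strictly with respect to the projection $P(\theta,\theta)$. By continuity and Step 3, some truncated open cone with vertex $\theta$ is disjoint from $\Omega$. Thus the closed set $\Omega$ has no Lebesgue density point, and it is null. ∎

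*Proof of Theorem 4.3.* For each regular strict saddle, take the open $\epsilon$-neighborhood of $(\bar x,\bar p)$, with $\epsilon$ from Lemma 4.6. Countably many of these neighborhoods cover all such pairs. By Lemma 4.5, each run in the statement eventually stays in one of the corresponding regions $\mathcal R_\epsilon$. So for some $t_0$, the iterate $\theta_{t_0}$ lies in one of countably many null sets.

It remains to pull these sets back to epoch $0$. Each map $\theta\mapsto\theta-\eta_t\nabla L_B(\theta)$ is real analytic. Its Jacobian tends to the identity along any ray of positive margin, so its determinant vanishes only on a null set. Elsewhere the map is a local diffeomorphism. Preimages of null sets are therefore null, whatever the step size. ∎

*Proof of Theorem 4.1.* By Lemma 4.5, $Q_t/|Q_t|$ converges to a KKT point $\bar Q$. It is regular by Theorem 3.1, and second-order for almost every $Q_0$ by Theorem 4.3. Since $|I|\le M<r(r+3)/2$, Theorem 3.1 gives $\operatorname{mar}(\delta(\bar Q))=\gamma^\star$. Take $\bar\delta=\delta(\bar Q)/\|\delta(\bar Q)\|_*$. ∎

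## 5 The rank requirement is exact

Below the threshold, training can miss the optimal margin by an arbitrary factor, even when a rank-one update is far better. Without genericity, this can happen at every rank less than $N$.

**Theorem 5.1.** *Let $K=2$, $T=1$, $m=n=r+1$ and $\kappa>2$. Call the features* bad *if some rank-one update has margin at least $\kappa$, but for all offsets and every schedule, the runs from a nonempty open set of initializations fit the data and have $\operatorname{mar}(\bar\delta)\le2$.*

1. *If $N\ge r(r+3)/2$, there is a nonempty open set of bad features.*
2. *If $N\ge r+1$, bad features exist.*

*Proof.* Index rows by $0,\dots,r$. For part 1, let $\mathcal U$ be the space of symmetric matrices with zero trace and zero $(0,0)$ entry. It has dimension $r(r+3)/2-1$. For part 2, let $\mathcal U=\{e_0y^\top+ye_0^\top:y\perp e_0\}$, which has dimension $r$.

In both cases $N>\dim\mathcal U$. Choose $U_1,\dots,U_N\in\mathcal U$ whose convex hull contains the unit ball of $\mathcal U$, and set
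$$G_a=I+\kappa e_0e_0^\top+U_a.$$
Then $\operatorname{mar}(e_0e_0^\top)=1+\kappa$.

Put $X=(u+v)/\sqrt2$ and $Y=(u-v)/\sqrt2$, so that $2z_a=\langle G_a,XX^\top-YY^\top\rangle$. Let $\xi^\top$ be row $0$ of $X$, and let $X_1$ be the remaining rows. On the compact set
$$\mathcal O=\{Y=0,\ \xi=0,\ X_1X_1^\top=I/r\}$$
we have $\gamma(Q)=1/2$ and $\operatorname{mar}(\delta(Q))=1$. Let $\Pi_{\mathcal U}$ be the orthogonal projection onto $\mathcal U$. For every unit $Q$,
$$2\gamma(Q)\le1-|Y|^2+\kappa|\xi|^2-|\Pi_{\mathcal U}(XX^\top)|.$$
Near $\mathcal O$ we have $|\Pi_{\mathcal U}(XX^\top)|\ge|X_1\xi|\ge2\kappa|\xi|^2$. So within some distance $2\sigma$ of $\mathcal O$,
$$2\gamma(Q)\le1-|Y|^2-\tfrac12|\Pi_{\mathcal U}(XX^\top)|,\qquad \operatorname{mar}(\delta(Q))<2.\tag{7}$$

Start with direction close to $\mathcal O$ and with large norm, so that (1) holds. Appendix A provides a smoothed margin $\Gamma<\gamma(x)$ that increases along the run and is initially as close to $\gamma(x)$ as we wish. Also, $L\rho^8$ decreases, so every epoch moves the direction by less than $\sigma$.

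In part 1, (7) shows that the maximum of $\gamma$ on the shell $\sigma\le\operatorname{dist}(\cdot,\mathcal O)\le2\sigma$ is less than its minimum on $\mathcal O$. This gap and the bound $\operatorname{mar}<2$ persist under small changes of the features. If $\Gamma$ starts above the maximum on the shell, the run can never enter or cross the shell.

In part 2, (7) gives $\Gamma<1/2$ while the direction is within $2\sigma$ of $\mathcal O$. By (10) below with $\gamma'=1/2$, the direction travels at most $C\varphi(1/2-\Gamma(Q_0))$ during that time. This can be made less than $\sigma/2$, so the direction never leaves. ∎

## 6 The maximum-margin LoRA solution generalizes well

For a labeled example $(X,Y)$ and $j\ne Y$, let $G_j(X,Y)=\mathbf G^{(Y)}(X)-\mathbf G^{(j)}(X)$.

**Corollary 6.1.** *Let the examples be i.i.d. Suppose that almost surely $\|G_j\|\le R$ and $\langle G_j,\delta_{\rm true}\rangle\ge\gamma_0>0$ for all $j\ne Y$, where $\|\delta_{\rm true}\|_*=1$. Train with $r(r+3)/2>(K-1)N$. Let the initialization and the perturbation $\Xi$ be independent and have densities, with each row of $\Xi$ of $\ell_1$-norm at most $\gamma_0/(4R)$. With probability at least $1-\zeta$, if the run fits the data, then*
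$$\limsup_{t\to\infty}\ \mathrm{TestError}(\delta_t)\le\frac{4(K-1)R}{\gamma_0}\sqrt{\frac{2\log(m+n)}N}+\sqrt{\frac{\log(1/\zeta)}{2N}}.$$

*Proof.* On the unit nuclear-norm ball, $\Xi$ changes each margin by at most $\gamma_0/4$. By Theorem 4.1, all unperturbed training margins of $\bar\delta$ are at least $\gamma_0/2$. Since $\|\delta_t\|_*\to\infty$, the limiting error is at most $\mathbb P(\min_j\langle G_j,\bar\delta\rangle\le0)$.

For independent random signs $\varepsilon_i$ and matrices with $\|B_i\|\le R$, Tropp (2015, Theorem 4.1.1) gives
$$\mathbb E\Big\|\sum_{i=1}^N\varepsilon_iB_i\Big\|\le R\sqrt{2N\log(m+n)}.$$
The Rademacher complexity of a minimum of $K-1$ classes is at most the sum of their complexities. Hence the class $\{\min_j\langle G_j,\delta\rangle:\|\delta\|_*\le1\}$ has complexity $\mathfrak R\le(K-1)R\sqrt{2\log(m+n)/N}$.

With probability at least $1-\zeta$, every member of this class that is at least $\gamma_0/2$ on the sample is nonpositive with probability at most $4\mathfrak R/\gamma_0+\sqrt{\log(1/\zeta)/(2N)}$ (Mohri et al., 2018, Chapters 5 and 9). ∎

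Full fine-tuning has no such guarantee, for the reason identified by Ng (2004) and Wei et al. (2019). Take zero offsets and features $X_1\operatorname{diag}(X)$, with $X$ uniform on $\{\pm1\}^n$. Then $R=\gamma_0=1$, so $O(\log n)$ examples suffice in Corollary 6.1.

Full fine-tuning from zero produces $\operatorname{diag}(w)$ with $w$ in the span of the inputs. By symmetry and Markov's inequality, with probability at least $1-5N/n$ every such $w$ has $w_1^2\le|w|^2/5$. The Paley–Zygmund inequality then gives test error at least $3/32$.

## 7 Conclusion

In the NTK regime, LoRA classification generically finds the nuclear-norm optimal direction without explicit regularization. The condition $r(r+3)/2>(K-1)N$ suffices, and it is exact already for binary classification. Our results are asymptotic and give no rate. Bounding the time spent near saddles, covering the initialization $u_0=0$, extending Theorem 4.2 to structured features, and treating non-regular saddles remain open.

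## Appendix A Omitted proofs of Lemmas 4.4 and 4.5

*Proof of Lemma 4.4.* Let $s_i=\sum_j\omega_{ij}$, and let $w_i$ be the block of $w$ belonging to example $i$. Then
$$\ell_i=\log(1+s_i),\qquad w_{ij}=\frac{\omega_{ij}}{1+s_i},\qquad \nabla^2\ell_i=\operatorname{diag}(w_i)-w_iw_i^\top.$$
These formulas give the claims about $\log L$, $\omega$, $w$ and $\nabla^2\ell$.

Every derivative of $\ell_i$ is a polynomial in $w_i$ without constant term, and $\sum_jw_{ij}\le\min(1,\ell_i)$. For $\rho\ge1/2$ and every minibatch $B$, it follows that
$$|\nabla^sL_B|\le CL\rho^{s(k-1)},\qquad s=1,2,3.$$
In particular, $|\nabla\log L|\le C\rho^{k-1}$.

Suppose $h\rho^k$ is small. By induction over the at most $N$ steps of an epoch, the inner iterates $\theta^j$ satisfy
$$|\theta^j-\theta|\le Ch\rho,\qquad L(\theta^j)\le2L(\theta),\qquad \|D\theta^j-I\|\le Ch\rho^k.$$
Both error bounds follow by applying these estimates to
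$$\mathcal E_t=-\eta_t\sum_j\big[\nabla L_{B_j}(\theta^{j-1})-\nabla L_{B_j}(\theta)\big]$$
and to its derivative. ∎

*Proof of Lemma 4.5.*

*Smoothed margin.* We have $z_a=-b_a-\log p_a-\log\sum_{a'}\omega_{a'}$. By Lemma 4.4, there is $C_1$ such that, where $L\le1$,
$$|w\cdot z/L+\log L|\le C_1,\qquad |\min_az_a+\log L|\le C_1.$$
Define
$$\Psi=-\log L-C_1-1,\qquad \Gamma=\Psi/\rho^k,\qquad g=\rho^{1-k}\nabla\Psi=J(x)^\top w/L.$$
Then $|g|\le C$ and $\gamma(x)-C\rho^{-k}\le\Gamma<\gamma(x)$. Let $g^\perp$ be the component of $g$ orthogonal to $x$. Euler's identity gives
$$\rho\nabla\Gamma=g^\perp+\alpha x,\qquad \langle g,x\rangle=k\Gamma+\alpha,\qquad k\rho^{-k}\le\alpha\le C\rho^{-k}.\tag{8}$$

*Monotonicity.* For small $c_0$, condition (1) implies $\rho\ge2$, $\Psi\ge4$ and
$$h\rho^k\le c_0\rho^{-2k}\le c_0\Gamma\rho^{-k}.$$
Lemma 4.4 gives $\theta^+=\theta+\rho(hg+O(h^2\rho^k))$. The derivative bounds above give $\rho^2\|\nabla^2\Gamma\|\le C\rho^k$ along this step. By Taylor's theorem and (8), after decreasing $c_0$,
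$$\Gamma^+-\Gamma\ge h\big(|g^\perp|^2+\Gamma\rho^{-k}\big),\qquad 1+h\Gamma\le\frac{\rho^+}\rho\le1+Ch,\qquad |x^+-x|\le Ch\big(|g^\perp|+\rho^{-k/2}\big).\tag{9}$$
Thus $\Gamma$, $\rho$ and $\Psi$ increase. Both $L$ and $L\rho^{4k}=e^{-C_1-1}e^{-\Psi}\Psi^4\Gamma^{-4}$ decrease, so (1) persists.

If $\sum h$ were finite, $\rho$ would be bounded, and $h$ would be at least a constant multiple of $\eta_t$. This contradicts $\sum\eta_t=\infty$. Hence $\sum h=\infty$, $\rho\to\infty$ and $L\to0$.

*Convergence of the direction.* Fix $\gamma'>0$, and consider
$$f(x,\tau)=\gamma'-\Gamma\big(\tau^{-2/k}x/|x|\big)$$
on the set where $\frac12<|x|<2$, $0<\tau<1$ and $f>0$. At an iterate we have $\tau=\rho^{-k/2}$, and (8) gives $|\nabla f|\le C(|g^\perp|+\tau)$.

Take $\varphi$ and $\nu\le\gamma'/2$ from (T2). Whenever $\gamma'-\nu<\Gamma<\Gamma^+<\gamma'$, concavity of $\varphi$ and (9) give
$$|x^+-x|\le C\big[\varphi(\gamma'-\Gamma)-\varphi(\gamma'-\Gamma^+)\big],\tag{10}$$
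where $C$ may depend on $\gamma'$. With $\gamma'=\lim_t\Gamma(\theta_t)$, the right side telescopes. So $x_t$ converges to some $\bar x$, and $\gamma(\bar x)=\gamma'>0$.

By (9), $\sum h|g^\perp|^2<\infty$. Along a subsequence, therefore, $g^\perp\to0$ and $p_t\to\bar p$. The inactive coordinates of $p_t$ tend to zero, so $\bar x$ is a KKT point with multiplier $\bar p$.

*Convergence of the multiplier.* Suppose $\bar x$ is regular. Put $\bar J=J(\bar x)$ and $\beta_t=h\rho^k$, so that $\beta_t\to0$ and $\sum\beta_t=\infty$. As $t\to\infty$,
$$z^+-z=\beta_t\big(\bar J\bar J^\top p+o(1)\big).$$
As a function of $z$, the relative entropy $V=\sum_{a\in I}\bar p_a\log(\bar p_a/p_a)$ has gradient $\bar p-p$ and bounded Hessian. Moreover,
$$(\bar p-p)^\top\bar J\bar J^\top\bar p=k^2\gamma(\bar x)\,(\bar p-p)\cdot z(\bar x)\le0.$$
Since $\bar J_I$ has full row rank and the inactive coordinates of $p$ vanish in the limit,
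$$V^+-V\le-\beta_t\big(|\bar J^\top(p-\bar p)|^2-o(1)\big)\le-\beta_t\big(c|p-\bar p|^2-o(1)\big).$$

Fix $\sigma>0$. When $V\ge\sigma$, the vector $p$ is bounded away from $\bar p$. For large $t$, $V$ then decreases by at least a fixed multiple of $\beta_t$. Its increments always tend to zero, so $\limsup V\le\sigma$. Hence $V\to0$ and $p_t\to\bar p$. ∎

## Appendix B Omitted proof of Theorem 4.2

The rank condition implies $r^2\ge M$. This is immediate for $r\ge3$, and for $r=1,2$ the condition reads $M\le1$ and $M\le4$. By the parametric transversality theorem, almost all features have the following two properties.

(a) If $\delta(Q)\ne0$ and $z_a(Q)=0$ for all $a$ in a set $I$, then $J_I(Q)$ has full row rank. Indeed, $(G,Q)\mapsto z_I$ is a submersion where $\delta(Q)\ne0$.

(b) For $w\ne0$, no block of $\sum_aw_aG_a$ has left and right kernels both of dimension at least $r$. Indeed, such blocks form finitely many manifolds of codimension at least $r^2$, while unit vectors $w$ have only $M-1$ parameters.

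*Step 1: every critical point of $L$ has negative curvature.* Suppose $Q$ is critical with a positive semidefinite Hessian. All $w_a$ are positive, so separability implies that some block $S$ of $\sum_aw_aG_a$ is nonzero. The factors $u,v$ of that layer satisfy $Sv=0$ and $S^\top u=0$.

By (b), one of the factors has rank less than $r$. By symmetry, say $u\xi=0$ with $|\xi|=1$. Choose $x,y$ with $x^\top Sy>0$. In the direction $(x\xi^\top,\ s\,y\xi^\top)$, the Hessian equals $-2s\,x^\top Sy$ plus a term independent of $s$. This is negative for large $s$, a contradiction.

*Step 2: the gradient is large far away.* Let $L_0=\max_{|Q|\le R_0}L$, and define the imbalance
$$\Delta(Q)=\sum_l\big|u^{(l)\top}u^{(l)}-v^{(l)\top}v^{(l)}\big|.$$
We claim that for some $R_1\ge R_0$, we have $|\nabla L|\ge1$ whenever
$$|Q|\ge R_1,\qquad c_0/2\le L\le L_0,\qquad \Delta(Q)\le R_0^2+2L_0.$$

Otherwise there is a sequence of counterexamples with $|Q|\to\infty$, $Q/|Q|\to\bar Q$ and $w\to\bar w$. Then $\Delta(\bar Q)=0$, which forces $\delta(\bar Q)\ne0$. The lower bound on $L$ gives $\bar w\ne0$. The bound on the gradient gives $J(\bar Q)^\top\bar w=0$.

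If $\bar w_a>0$, then $z_a(Q)$ is bounded above because $w_a\le\omega_a$, and bounded below because $L\le L_0$. Hence $z_a(\bar Q)=0$. This contradicts (a) and proves the claim.

*Step 3: the iterates stay bounded until they fit.* Let $R_2=R_1+2L_0+1$. Choose $\eta_0\le R_2^{-8}$ so that $\eta_0|\nabla L|\le1$ and $\eta_0\|\nabla^2L\|\le\frac12$ on the ball of radius $R_2+1$. A step from the ball of radius $R_2$ then satisfies
$$L^+\le L-\tfrac\eta2|\nabla L|^2.$$
It changes $\Delta$ by at most $\eta^2|\nabla L|^2$, because the terms linear in $\eta$ cancel. So $\Delta\le R_0^2+2L_0$ along such steps.

Suppose $L\ge c_0/2$. Every step has length at most $1$. By Step 2, a step from outside the ball of radius $R_1$ has length
$$\eta|\nabla L|\le\eta|\nabla L|^2\le2(L-L^+).$$
By induction, $|Q_t|\le R_2$ up to and including the first time that $L<c_0/2$. At that time (1) holds, since $\eta R_2^8\le1$.

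*Step 4: almost every run fits.* If that time never comes, the run is a bounded descent sequence for an analytic function. It therefore converges to a critical point (Absil et al., 2005), which has negative curvature by Step 1.

The gradient step is a local diffeomorphism on the ball. By the center-stable manifold theorem, each such critical point has a neighborhood in which the points whose orbits never leave form a null set (Lee et al., 2016; Panageas and Piliouras, 2017). We cover the critical points by countably many of these neighborhoods and pull back as in the proof of Theorem 4.3. The runs that fail to fit thus start in a null set, and Theorem 4.1 completes the proof. ∎
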